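# The Price of Loop-Freeness for Online HodgeRank on Graphs of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online HodgeRank makes two demands on its comparison graph. The algebraic connectivity $\lambda_1$ should be large, so that the scores converge quickly. The clique complex should be loop-free, so that triangular curls account for all inconsistency. We determine what the second demand costs the first, for unweighted graphs whose average degree $d$ is a large constant and whose order $n$ tends to infinity. For integer $d$, the largest algebraic connectivity of a loop-free graph is asymptotically exactly $d-1-2\sqrt{d-3}$. It is attained by adding to a random regular graph one item that is compared with all others. If no item is compared with more than a third of the items, then $\lambda_1\le d-2\sqrt d-3+O(d^{-1/6})$. For even $d$ we match this bound with $d$-regular graphs whose clique complexes are simply connected. Thus, for large even $d$, the Alon–Boppana value for simply connected regular graphs is $2\sqrt d+3+O(d^{-1/6})$.

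**Index Terms**—Algebraic connectivity, Alon–Boppana bound, clique complex, expander graphs, Hodge theory, online algorithms, paired comparison, random graphs.

## I. INTRODUCTION

A crowdsourced paired comparison study can afford only a small part of the $\binom n2$ pairs of its $n$ items. The chosen pairs form a graph. HodgeRank [2] splits the answers on this graph into a global ranking, a curl flow generated by triangles, and a harmonic flow that no triangle detects.

Xu, Xiong, Huang and Yao [1] turned this decomposition into an online procedure, which places two requirements on the graph. Their convergence bound is governed by the smallest nonzero Laplacian eigenvalue $\lambda_1$. Their tracking of triangular curls captures all inconsistency only if the clique complex is loop-free. They study uniform sampling, and preferential attachment sampling that concentrates comparisons on a few items.

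The two requirements pull in opposite directions. Random $d$-regular graphs have the asymptotically best gap among regular graphs, $d-2\sqrt{d-1}$ [5], [6], but have almost no triangles. A connected Erdős–Rényi graph becomes loop-free only after roughly $n^{3/2}$ pairs [3], [4]. It is therefore natural to ask how much of the gap a loop-free design with $O(n)$ pairs must give up, and whether concentrating the comparisons reduces the loss.

We answer both questions for unweighted graphs of large constant average degree $d$, as $n\to\infty$. There are three contributions.

1) We prove an upper bound on $\lambda_1$ in terms of the average degree, the maximum degree and the first Betti number. Up to $O(d^{-1/6})$, a loop-free graph loses at least $1$ against $d-2\sqrt d$. It loses at least $3$ if its maximum degree is at most $n/3$.

2) For integer $d$ we find the asymptotically best loop-free design, with no error term in $d$. It is the cone over a random $(d-2)$-regular graph.

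3) For even $d$ we construct arbitrarily large simply connected $d$-regular graphs whose nontrivial adjacency eigenvalues are at most $2\sqrt d+3+O(d^{-1/6})$ in absolute value. The constant $3$ is therefore sharp.

Section II reviews earlier work. Section III states the results, Section IV compares the resulting designs, and Section V concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. HodgeRank and Sampling Designs

The role of the first Betti number in ranking was identified in [2], and random designs were analyzed in [1], [3]. Osting, Brune and Osher [7] showed that informative designs correspond to graphs of large algebraic connectivity. Kolokolnikov [8] compared hub designs with regular ones, and his conjecture for $2n-4$ edges was recently proved [9], [10]. Johnson and Walters [11] studied average resistance. For that criterion, a design with a vertex adjacent to all others is not asymptotically optimal unless it has $(1+o(1))n$ edges. The optimization problems in [7]–[11] have no topological constraint.

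### B. Eigenvalue Bounds

The Alon–Boppana bound [5] has versions for irregular and weighted graphs [12], [13]. Abért, Glasner and Virág [14] showed that a positive density of short cycles keeps a regular graph away from that bound. The closest result to our upper bound is due to Chapman, Linial and Peled [15]. If a graph is $d$-regular and every edge lies in exactly $b$ triangles, its second adjacency eigenvalue is at least $b+2\sqrt{d-b-1}-o(1)$. This already yields the constant $3$ within that class. We allow arbitrary degrees and arbitrary placement of triangles, and in this generality the constant can drop to $1$.

Our proofs use standard path expansions of resolvents, familiar from path trees [16] and Gaussian belief propagation [17].

### C. Constructions

The skeletons of two-dimensional Ramanujan complexes [18] are loop-free by Garland's method [19]. They have degree $d=2(q^2+q+1)$ and second eigenvalue at most $6q\approx4.24\sqrt d$. We know of no earlier bounded-degree loop-free families with second eigenvalue $(2+o_d(1))\sqrt d$.

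Our construction borrows three ideas. Random permutations reproduce operator norms in the free group [20], [21]. A connected pattern of commuting generators leaves few independent loops in large finite quotients [22], [23]. The remaining loops can be filled in separate layers without raising degrees much [24].

## III. LOOP-FREE DESIGNS FOR ONLINE HODGERANK

### A. Online HodgeRank on a Fixed Graph

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. Let $L$ be its Laplacian, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. At time $t$ an edge $\{i,j\}$ is drawn uniformly and rated, independently of the past. Online HodgeRank [1] updates the centered scores by

$$s_{t+1}=s_t-\gamma_t\,[s_t(i)-s_t(j)-Y_t(i,j)]\,(e_i-e_j).$$

If $s^*$ is the centered least squares score of the mean ratings, then

$$\mathbb E s_t-s^*=\prod_{k<t}(I-\gamma_kL/m)\,(s_0-s^*).$$

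For $0\le\gamma_k\le1/2$, the worst-case contraction factor is $\prod_{k<t}(1-\gamma_k\lambda_1/m)$. For a given number of pairs, we therefore want to maximize $\lambda_1$.

Let $\partial$ be the real boundary matrix whose rows are the edges of $G$ and whose columns are its triangles. The harmonic flows form a space of dimension

$$\beta_1=m-n+1-\operatorname{rank}\partial. \tag{1}$$

We call $G$ *loop-free* if $\beta_1=0$, and *simply connected* if its clique complex is simply connected. The second property implies the first.

Below, $C$ and $d_0$ are sufficiently large absolute constants.

### B. A Trade-off Between Spectral Gap and Loops

*Theorem III-B:* Let $G$ have average degree $d=2m/n\ge d_0$ and order $n\ge n_0(\lceil d\rceil)$. Then

$$\lambda_1\le d-2\sqrt d-\Big(1-\frac{\beta_1}{m}\Big)\min\Big\{3,\frac n\Delta\Big\}+Cd^{-1/6}. \tag{2}$$

The two terms in the minimum correspond to two ways of filling loops. Roughly, a triangle without a hub reduces $n\lambda_1$ by $6/d$. An edge to a hub of linear degree reduces it by $1$, and supports at most $d\Delta/(2n)$ triangles on average. A loop-free graph needs about $dn/2$ triangles.

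### C. The Optimal Loop-Free Design

The cone over a graph is obtained by adding one vertex adjacent to all others. Every cone is simply connected.

*Theorem III-C:* Let $d\ge d_0$ and $\varepsilon>0$. Every loop-free graph with $n\ge n_0(d,\varepsilon)$ vertices and at most $dn/2$ edges satisfies

$$\lambda_1\le d-1-2\sqrt{d-3}+\varepsilon.$$

If $d$ is an integer and $(n-1)d$ is even, the cone over a uniformly random $(d-2)$-regular graph on $n-1$ vertices has fewer than $dn/2$ edges. Its $\lambda_1$ tends to $d-1-2\sqrt{d-3}$ in probability.

By (2), a loop-free design that comes within $O(d^{-1/6})$ of this value must contain an item compared with a fraction $1-O(d^{-1/6})$ of all items.

### D. Optimal Regular Designs

A study may require all items to receive the same number of comparisons. The next theorem shows that (2) is sharp for such designs.

*Theorem III-D:* Let $d\ge d_0$ be even and let $\eta\in[0,1]$. There are arbitrarily large connected $d$-regular graphs with $\beta_1\le\eta m$ in which every adjacency eigenvalue other than $d$ has absolute value at most

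$$2\sqrt d+3(1-\eta)+Cd^{-1/6}.$$

For $\eta=0$ these graphs are simply connected.

*Corollary:* Let $d\ge d_0$ be even. As $n\to\infty$, the lower limit of the second adjacency eigenvalue of loop-free $d$-regular graphs is $2\sqrt d+3+O(d^{-1/6})$. The same holds for simply connected $d$-regular graphs.

This follows from Theorem III-B with $\Delta=d$ and Theorem III-D with $\eta=0$. Algorithm 1 outlines the construction, which Appendix B specifies in full.

---

**Algorithm 1:** A Simply Connected Regular Design.

1. Choose $d$ elements of a product of two free groups. Almost all of them are products of two others in exactly one way.
2. Let the two factors act by random permutations on $[N_1]$ and $[N_2]$. The chosen elements define a $d$-regular graph on $[N_1]\times[N_2]$.
3. Fill the remaining loops with triangulated discs inside a few rows and columns.
4. Restore regularity by local edge switches.

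---

## IV. COMPARISON OF DESIGNS

Table I lists designs with $(1+o(1))dn/2$ pairs. Its entries are theoretical values as $n\to\infty$.

TABLE I
ALGEBRAIC CONNECTIVITY OF SPARSE DESIGNS

| Design | Maximum degree | Loop-free | $\lambda_1$ |
|---|---|---|---|
| Random regular [6] | $d$ | no | $d-2\sqrt{d-1}$ |
| $d/2$ items compared with all others | $n-1$ | yes | $d/2$ |
| Ramanujan complex [18] | $d$ | yes | $\ge d-3\sqrt{2d}$ |
| Cone (Theorem III-C) | $n-1$ | yes | $d-1-2\sqrt{d-3}$ |
| Algorithm 1 | $d$ | yes | $d-2\sqrt d-3+O(d^{-1/6})$ |

Relative to a random regular design, removing all global inconsistency slows the worst-case contraction by a fraction of about $1/d$ with one hub, and about $3/d$ with none. Hubs compared with at most a third of the items cannot improve on the regular design by more than the error term.

## V. CONCLUSIONS

For large constant degree, loop-freeness and a nearly optimal spectral gap can be achieved together with $O(n)$ pairs. The additive price is $1$ with a universal hub, and $3$ for regular designs of even degree, up to $O(d^{-1/6})$.

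The results are asymptotic, and we have not tried to make $d_0$ or $n_0$ small. Small degrees, regular constructions of odd degree and nonuniform sampling probabilities are not treated. We have also not determined the best constant when $\Delta/n$ lies strictly between $1/3$ and $1$.

## APPENDIX A: PROOFS OF THEOREMS III-B AND III-C

Notation is local to each appendix. Let $D$ be a large real number, let $\tau\in[-4,4]$ and $\varepsilon\in(0,1)$, and put

$$s=\sqrt{D-1},\qquad\delta=s^{-1/3},\qquad\lambda=D-2s+\tau.$$

Assume that $m\le Dn$ and $\lambda_1\ge\lambda+\varepsilon$. Constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ refers to $n\to\infty$ with $D$ bounded and $\varepsilon$ bounded below.

Put $x_v=\deg v-\lambda$. For $B\subseteq V$ we have $\mathbf 1_B^TL\mathbf 1_B\ge\lambda_1(|B|-|B|^2/n)$. Hence $x_v>0$ for large $n$, and the number $e(B)$ of edges inside $B$ satisfies

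$$2e(B)\le\sum_{v\in B}x_v+D|B|^2/n. \tag{3}$$

Call $v$ *light* if $x_v\le100s$, *giant* if $\deg v>n/100$, and *medium* otherwise. Light vertices have degree at most $2D$, and there are $O(D)$ giants. Let $U$ be the set of light vertices, and write $u\sim v$ for adjacency within $U$. Let $k_v$, $r_v$ and $r_v^*$ count the light, non-light and giant neighbors of $v$. Set

$$K=\sum_{v\in V}r_v^*,\qquad R=\sum_{v\in V}(r_v^*-1)_+.$$

Thus $K$ is the total degree of the giants.

### 1) Green functions

With $J$ the all-ones matrix, $W=L-\lambda I+(\lambda+\varepsilon)J/n\succeq\varepsilon I$. For $S\subseteq U$, let $\Gamma^S$ be the inverse of the principal submatrix of $W$ on $U\setminus S$, extended by zeros. Write $\Gamma=\Gamma^\emptyset$ and $g_v=\Gamma_{vv}$.

*Lemma 1:* Let $|S|\le4$, $v\in U\setminus S$, $y\in U$ and $z\in U\setminus\{v\}$. The following hold up to uniform $o(1)$ errors.

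(a) All entries of $\Gamma^S$ are nonnegative.

(b) $\Gamma^S_{vz}=\Gamma^S_{vv}\sum_{u\sim v}\Gamma^{S+v}_{uz}$ and $1/\Gamma^S_{vv}=x_v-\sum_{u,u'\sim v}\Gamma^{S+v}_{uu'}$.

(c) $x_v\Gamma_{vz}=\sum_{u\sim v}\Gamma_{uz}$ and $x_vg_v=1+\sum_{u\sim v}\Gamma_{uv}$.

(d) $\Gamma^S_{yy}-\Gamma^{S+v}_{yy}\le\Gamma_{yv}^2/g_v$.

*Proof:* Put $c=10D$. On $U\setminus S$ we have $\Gamma^S=c^{-1}\sum_{k\ge0}(I-W/c)^k$, and the $k$th power has norm at most $(1-\varepsilon/c)^k$. The matrix $I-W/c$ is a nonnegative matrix with row sums at most $2$, minus a multiple of $J/n$ with coefficient at most $1$. So the entries of its $k$th power are at least $-3^k/n$. Truncating the series proves (a), for every $S$.

Parts (b) and (c) are block inversion and the equation $W\Gamma=I$ on $U$. The term $J/n$ contributes $o(1)$ because the inverses have norm at most $1/\varepsilon$.

The identity $\Gamma^S_{yz}-\Gamma^{S+v}_{yz}=\Gamma^S_{yv}\Gamma^S_{vz}/\Gamma^S_{vv}$ shows that entries decrease as $S$ grows. This gives (d) for $y=v$. For $y\ne v$, the left side of (d) equals $\Gamma^S_{vv}(\sum_{u\sim v}\Gamma^{S+v}_{uy})^2$, which is largest for $S=\emptyset$. ∎

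The nonzero diagonal entries lie in $[1/(101s),1/\varepsilon]$. Each local relation below involves boundedly many entries, through continuous functions on a compact set. We therefore suppress the uniform $o(1)$ errors, which sum to $o(n)$.

For $u\sim v$ define

$$\alpha_{vu}=\frac{\Gamma_{uv}}{g_v},\qquad\rho_{uv}=\frac{\Gamma_{uv}}{\sqrt{g_ug_v}},\qquad w_{uv}=\frac{\alpha_{vu}}{\Gamma^v_{uu}}=\frac{\Gamma_{uv}}{g_ug_v(1-\rho_{uv}^2)}.$$

Two applications of Lemma 1(b) give

$$w_{uv}=1+\sum_{y\sim u,\ z\sim v}\Gamma^{uv}_{yz}\ \ge1. \tag{4}$$

Lemma 1(c) and the definitions give

$$x_v=\frac1{g_v}+\sum_{u\sim v}\alpha_{vu},\qquad\frac1{w_{uv}g_v}=\frac1{\alpha_{uv}}-\alpha_{vu}. \tag{5}$$

Let $\psi(t)=t+1/t-2\ge0$. Define the *slack* of the edge $uv$ by

$$\sigma_{uv}=\alpha_{uv}+\alpha_{vu}+\frac1D\Big(\frac1{g_u}+\frac1{g_v}\Big)-\frac{4s}D. \tag{6}$$

The second identity in (5) turns this into

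$$\sigma_{uv}=\frac sD\big[\psi(s\alpha_{uv})+\psi(s\alpha_{vu})\big]+\frac{1-1/w_{uv}}D\Big(\frac1{g_u}+\frac1{g_v}\Big)\ge0. \tag{7}$$

Put

$$\sigma_v=\sum_{u\sim v}\sigma_{uv},\qquad Q=\sum_{e\subseteq U}\sigma_e+0.9\sum_{h\text{ medium}}x_h.$$

### 2) The degree budget

*Lemma 2:*

$$(2m-Dn)\Big(1-\frac1s\Big)-\tau n\ \ge\ \Big(1-\frac2s\Big)K+(1-O(\delta))Q-\frac{200}s\sum_{v\in V}|r^*_v-\tau|-o(n).$$

*Proof:* For $v\in U$ put $y_v=1/g_v-(s-1/s)$. By (5), $-s\le y_v\le100s$. Summing the first identity in (5) and using (6) gives

$$\sum_{v\in U}x_v=\sum_e\sigma_e+\sum_{v\in U}\Big[2s+\frac{k_v-D}s-\frac{(k_v-D)y_v}D\Big]. \tag{8}$$

We claim that

$$\frac{(k_v-D)y_v}D\le O(\sigma_v/s)+\frac2s(r_v-\tau)_++\frac{200}s(\tau-r_v)_+. \tag{9}$$

By definition,

$$k_v-D=(x_v-2s)+(\tau-r_v). \tag{10}$$

If $k_v<D/2$, then (10) gives $D-k_v\le2(r_v-\tau)$, and (9) follows from $y_v\ge-s$.

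Suppose that $k_v\ge D/2$, and put $E_v=\sqrt{s\sigma_v}+\sigma_v$. Both $|t-1|$ and $|1/t-1|$ are at most $\sqrt{\psi(t)}+\psi(t)$. So (7) and the Cauchy–Schwarz inequality give

$$\sum_{u\sim v}\Big|\alpha_{vu}-\frac1s\Big|=O(E_v),\quad\frac1{k_v}\sum_{u\sim v}\Big|\frac1{\alpha_{uv}}-s\Big|=O(E_v),\quad\sum_{u\sim v}\frac{1-1/w_{uv}}{g_v}\le D\sigma_v. \tag{11}$$

Average the second identity in (5) over $u$, and then use the first. This yields

$$y_v=O(E_v),\qquad x_v=2s+(k_v-D)/s+O(E_v). \tag{12}$$

With (10) we get $k_v-D=(\tau-r_v)/(1-1/s)+O(E_v)$. Moreover $E_v|y_v|=O(E_v\min\{E_v,s\})=O(s\sigma_v)$. This proves (9).

Now insert (9) into (8), use $\sum_{v\in U}k_v\ge2m-2\sum_{h\notin U}\deg h$, and add $\sum_{h\notin U}x_h$ to both sides. Since $\sum_{v\in V}x_v=2m-Dn+2sn-\tau n$, the left side of the lemma is at least

$$(1-O(1/s))\sum_e\sigma_e+\sum_{h\notin U}\Big(x_h-s-\frac{2\deg h}s\Big)-\frac2s\sum_{h\text{ medium}}\deg h-\frac{200}s\sum_v|r_v^*-\tau|-o(n).$$

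A medium vertex contributes $x_h-s-4(\deg h)/s\ge0.9x_h$, because $\deg h\le D+x_h$ and $x_h>100s$. The giants contribute $(1-2/s)K-o(n)$. ∎

### 3) Good vertices

Call $v$ *good* if it is light, $k_v\ge D/2$ and $\sigma_v\le\delta^2s$.

*Lemma 3:* If $v$ is good, then $x_v\le3s$, and $s\Gamma^S_{vv}=1+O(\delta)$ whenever $|S|\le3$ and $v\notin S$. At most $O(\delta D)(Q+R)+o(n)$ edges have an end that is neither good nor giant.

*Proof:* Since $E_v\le2\delta s$, (12) gives $x_v\le3s$ and $sg_v=1+O(\delta)$. We have $\Gamma^S_{vv}\le g_v$. In the other direction, Lemma 1(b) and (5) give

$$\frac1{\Gamma^S_{vv}}\le\frac1{g_v}+\sum_{u\sim v}\big(\alpha_{vu}-\Gamma^{S+v}_{uu}\big).$$

Put $a_u=\min\{\Gamma^v_{uu},1/s\}$. As $\Gamma^v_{uu}=\alpha_{vu}/w_{uv}$, we have

$$\alpha_{vu}-a_u\le|\alpha_{vu}-1/s|+(1-1/w_{uv})/s.$$

By (11) these terms sum to $O(\delta s)$. By Lemma 1(d),

$$a_u-\Gamma^{S+v}_{uu}\le\min\Big\{\frac1s,\sum_{z\in S}\frac{\Gamma_{uz}^2}{g_z}\Big\}\le\sum_{z\in S}\frac{\Gamma_{uz}}{\sqrt{sg_z}}.$$

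These terms sum to $O(1)$, because $\sum_{u\sim v}\Gamma_{uz}=x_v\Gamma_{vz}\le3s\sqrt{g_vg_z}$. This proves the first assertion.

For the second, we bound the total degree of three classes of vertices.

- Medium vertices satisfy $\deg h\le sx_h$, so their total degree is $O(sQ)$.
- A light vertex with $k_v<D/2$ has $r_v\ge D/3$, so its degree is at most $12(r_v-1)$. The total is $O(R+sQ)$.
- At most $2Q/(\delta^2s)=2\delta Q$ light vertices have $\sigma_v>\delta^2s$. Their total degree is $O(\delta DQ)$. ∎

### 4) The cost of triangles

*Lemma 4:* Let $F$ be a set of edges with both ends good. The rows of $\partial$ indexed by $F$ have rank at most

$$(1+O(\delta))\frac D2\Big(\frac Q3+\frac{K\Delta}n\Big)+o(n).$$

The term $K\Delta/n$ may be omitted if no edge of $F$ lies in a triangle with a giant.

*Proof:* Take a largest nonsingular minor and a nonzero term in its determinant. This selects as many distinct triangles as the rank, each with its own *base* in $F$. Call the third vertex the *apex*, and let $T_h$ count the selected triangles with apex $h$.

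Applying (3) to the good neighbors of $h$ gives

$$2T_h/D\le3(\deg h)/s+(\deg h)^2/n.$$

For a giant this is at most $(1+O(\delta))(\Delta/n)\deg h$. For a medium vertex it is at most $0.1x_h$, since $\deg h\le D+x_h$ and $100s<x_h\le n/100$. It remains to prove that

$$\sum_e\sigma_e\ge(1-O(\delta))\frac6D\sum_{h\in U}T_h. \tag{13}$$

Put $\gamma_z=\min\{1,sg_z\}$. Let $u\sim z$ with $u$ good. Then $\rho_{uz}^2=1-\Gamma^z_{uu}/g_u=O(\delta)$, and

$$\frac{\rho_{uz}}{1-\rho_{uz}^2}=w_{uz}\sqrt{g_ug_z},\qquad\alpha_{uz}+\alpha_{zu}=\rho_{uz}\frac{g_u+g_z}{\sqrt{g_ug_z}}.$$

Hold $g_u$ and $g_z$ fixed, and lower $\rho_{uz}$ until $w_{uz}=1$. The derivative of $t/(1-t^2)$ is $1+O(\delta)$ on this range. So (6) decreases by at least $(1-O(\delta))(g_u+g_z)(w_{uz}-1)$. At the new point $\alpha_{uz}\le g_z$ and $\alpha_{zu}\le g_u$, and the algebraic identity (7) still holds. Since $\psi$ decreases on $(0,1]$, we obtain

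$$\sigma_{uz}\ge\frac{1-O(\delta)}s\big[\psi(\gamma_u)+\psi(\gamma_z)+(\gamma_u+\gamma_z)(w_{uz}-1)\big]. \tag{14}$$

For a light vertex $h$, let $t=t_{uh}\ge1$ be the number of selected triangles with apex $h$ whose base contains $u$. Consider one of them, with base $uv$. Lemmas 1 and 3 bound three kinds of terms in (4), each up to a factor $1-O(\delta)$.

- In $w_{uh}$, we have $\Gamma^{uh}_{vv}\ge1/s$.
- In $w_{uv}$, we have $\Gamma^{uv}_{hh}\ge g_h(1-\rho_{uh}^2-\rho_{vh}^2)\ge\gamma_h/s$.
- In $w_{uv}$, each of the other $t-1$ bases $uu'$ gives $\Gamma^{uv}_{u'h}\ge\Gamma^{uv}_{hh}\Gamma^{uvh}_{u'u'}\ge\gamma_h/s^2$.

Assign to the ordered pair $(u,h)$ the terms of the first and third kinds, half of each term of the second kind, and the term $\psi(\gamma_h)$ in (14) for the edge $uh$. No term is overused, because the triangles are distinct and each base belongs to one selected triangle.

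Write $j=t/s$ and $\gamma=\gamma_h$. Up to the factor $(1-O(\delta))/s$, the pair receives at least

$$\psi(\gamma)+(1+\gamma)j+\gamma j(1+j)=\frac1\gamma+\gamma(1+j)^2-2+j\ \ge\ 3j.$$

Here we used $1+2(t-1)/s\ge(1-1/s)(1+j)$ and the arithmetic–geometric mean inequality. Summing over pairs, with $\sum_ut_{uh}=2T_h$, proves (13). ∎

### 5) Completion of the proofs

*Proof of Theorem III-B:* Take $D=d$ and $\varepsilon=\delta$. We may assume that $\lambda_1\ge d-2s-3$. Set $\lambda=\min\{\lambda_1,d-2s+1\}-\delta$, so that $\tau\in[-4,1]$. Lemma 2 gives

$$-\tau n\ge(1-O(\delta))(K+Q)-O(\delta n). \tag{15}$$

Thus $Q$ and $R\le K$ are $O(n)$. By Lemma 3, all but $O(\delta dn)$ edges have two good ends. By (1), their rows in $\partial$ have rank at least $m-\beta_1-O(\delta dn)$. Lemma 4 now gives

$$K+Q\ge\big[(1-\beta_1/m)\min\{3,n/\Delta\}-O(\delta)\big]n.$$

Substitute this into (15). For large $d$ the result excludes $\tau=1-\delta$. Hence $\lambda_1=d-2s+\tau+\delta$, and (2) follows. ∎

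*Proof of Theorem III-C:* Take $D=d-2$. Suppose that, for some $\varepsilon\in(0,1)$, arbitrarily large loop-free graphs with $m\le dn/2$ satisfy $\lambda_1\ge d-1-2s+2\varepsilon$. Take $\tau=1+\varepsilon$.

Let $V_0$ consist of the vertices that are neither giant nor adjacent to a giant. Up to $o(n)$ we have $K=n-|V_0|+R$ and $\sum_v|r_v^*-\tau|\le R+|V_0|+\varepsilon n$. The left side of Lemma 2 is at most $(1-2/s-\varepsilon)n$. Therefore

$$(1-O(\delta))(Q+R)+\varepsilon n/2\le(1+O(\delta))|V_0|+o(n). \tag{16}$$

Let $E_0$ be the set of edges meeting $V_0$, so that $|E_0|\ge\lambda|V_0|/2$. Deleting $E_0$ leaves $c\le|V_0|+O(D)$ components. The projection of the cycle space onto $\mathbb R^{E_0}$ has dimension $|E_0|-c+1$. As $G$ is loop-free, this is the rank of the rows of $\partial$ indexed by $E_0$.

No edge of $E_0$ has a giant end or lies in a triangle with a giant. Remove the edges counted in Lemma 3 and apply Lemma 4 to the rest. This gives

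$$|V_0|\le(1/3+O(\delta))(Q+R)+o(n),$$

which contradicts (16) when $d$ and then $n$ are large.

Finally, passing to the cone adds $1$ to the algebraic connectivity. By Friedman's theorem [6] and the Alon–Boppana bound [5], the algebraic connectivity of a random $(d-2)$-regular graph tends to $d-2-2\sqrt{d-3}$ in probability. ∎

## APPENDIX B: PROOF OF THEOREM III-D

We use three known results. In the first two, a free group $F$ of fixed rank at least two acts on $[N]$ through independent uniform permutations. We write $\pi_N$ for the representation on $\mathbf 1^\perp$, and $\pi_\infty$ for the regular representation of $F$.

(F1) [21, Section 3] Fix words $g_1,\dots,g_d\in F$ and $\varepsilon>0$. Let $B_1,\dots,B_d$ be $M\times M$ matrices of norm at most $1$ such that $\sum_ig_i\otimes B_i$ is self-adjoint. Then

$$\Big\|\sum_i\pi_N(g_i)\otimes B_i\Big\|\le\Big\|\sum_i\pi_\infty(g_i)\otimes B_i\Big\|+\varepsilon$$

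with probability at least $1-C'M/N$. The constant $C'$ does not depend on $M$, $N$ or the $B_i$.

(F2) [25] The numbers of cycles of bounded length in the Schreier graph have a joint Poisson limit. Hence, for fixed $L_0$ and with probability bounded away from zero, no nontrivial word of length at most $L_0$ has a fixed point.

(F3) [26] A graph on $N$ vertices with at most $\nu$ vertex-disjoint cycles can be made acyclic by deleting $O(\nu\log N)$ vertices.

### 1) The generators

Choose a prime $q=O(d^{1/3})$ with $q(q-1)^2\ge d/2$. Let $X_1,X_2,X_3,X_4$ be disjoint alphabets of *ordinary* letters, indexed by $\mathbb F_q^*,\mathbb F_q,\mathbb F_q^*,\mathbb F_q$. Let $F$ be the free group on these letters, two *special* letters, and $\ell$ *spare* letters, where $\ell$ is fixed below.

Let $\mathcal G$ be the group with generators $x',x''$ for each ordinary or special letter $x$, and relations

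$$[x',y'']=1\quad\text{if }x=y\text{ or at least one of }x,y\text{ is special}. \tag{17}$$

It maps to $F\times F$ by $x'\mapsto(x,1)$ and $x''\mapsto(1,x)$.

We rewrite (17) with relations of length three. Put $a_x=x'x''$, $b_x=x'a_x$ and $c_x=x''a_x$, so that

$$x'=b_xa_x^{-1},\qquad x''=c_xa_x^{-1}. \tag{18}$$

In these generators $\mathcal G$ has $O(q)$ relators of length at most $8$, each involving at most one ordinary letter. Adjoin the generators $a_x^i$ for $2\le i\le20$, with the relations $a_x^{i-1}\cdot a_x=a_x^i$.

For each of the earlier relators $f_1\cdots f_r$, choose a letter $x$ involved in it, ordinary if possible. Put $h_0=h_r=a_x^{20}$, and adjoin $h_i=a_x^{20}f_1\cdots f_i$ for $0<i<r$. Replace the relator by the relations $h_{i-1}f_i=h_i$ for $1\le i\le r$. These Tietze transformations give a triangular presentation of $\mathcal G$.

Let $S\subset F\times F$ consist of the following elements and their inverses.

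- *Auxiliary:* the images of the generators of the triangular presentation.
- *Middle:* $(xy,xy)$ for $(x,y)\in(X_1\times X_2)\cup(X_3\times X_4)$.
- *Long:* $(w,w)$ for $k$ words $w\in X_1X_2X_3X_4$ whose indices $(a,b,c,e)$ satisfy $b+e=ac$. We include twelve words $w_1,\dots,w_{12}$ with the same first two letters.
- *Spare:* $(t,t)$ for each spare letter $t$.

Each auxiliary element belongs to one letter $x$, with $O(1)$ elements per letter. Both its coordinates have length at most $34$, have nonzero exponent sum in $x$, and contain no other ordinary letter. Any three indices of a long word determine the fourth.

Let $M_0=d/2-O(q^2)$ be the number of inverse pairs still needed after the auxiliary elements, the middle elements and the twelve fixed words. Set $\ell=\lfloor\eta M_0\rfloor$ and $k=M_0-\ell+12$. Then $|S|=d$, $\ell\le\eta d/2$ and $6k/d\le3(1-\eta)+O(1/d)$.

### 2) The norm in the free group

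Project $S$ to either coordinate, keeping multiplicities. Let $A_\infty$ be the adjacency operator of the resulting loopless Cayley multigraph of $F$, with identity $o$. For $r\ge2$, let $c_r$ count the closed walks of length $r$ from $o$ that have no other repeated vertex.

*Lemma 5:* If $g>0$ and $z\ge1/g+\sum_{r\ge2}c_rg^{r-1}$, then $\|A_\infty\|\le z$ and $\sum_{i\ge0}(A_\infty^i)_{oo}z^{-i}\le zg$.

*Proof:* For finite $B\subset F$, let $A_B$ be the principal submatrix on $B$. We show by induction on $|B|$ that $z-A_B$ is positive definite and that its inverse has diagonal entries at most $g$.

Fix $v\in B$. Repeated block inversion expresses an entry of $(z-A_{B-v})^{-1}$ as a sum over self-avoiding paths. Each vertex of a path contributes a diagonal entry of a smaller inverse, which is at most $g$. The Schur complement at $v$ is therefore at least $z-\sum_rc_rg^{r-1}\ge1/g$. This completes the induction. Since $A_\infty$ is nonnegative, both claims follow as $B$ increases to $F$. ∎

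*Lemma 6:* We have $c_2=d+O(q)$ and $c_3\le6k+O(q^2)$. Moreover $c_r\le(Cq)^r$ for $r=4,5$, and $c_r\le q(Cq)^r$ for $r\ge6$.

*Proof:* Only auxiliary elements can share a projection, and they do so with bounded multiplicity. This gives $c_2$. Spare edges are bridges, so they do not occur for $r\ge3$.

For $r=3$ we compare exponent sums of ordinary letters.

- Three long factors are impossible, since $\pm4\pm4\pm4\ne0$.
- Two long factors that are not mutually inverse leave at least four letters with nonzero exponent sum. The third factor cannot cancel them.
- With one long factor, the others must be the inverses of its two halves, in the correct order. This gives $6k$ walks.
- With no long factor, three middle factors are impossible by parity. Each ordinary letter present occurs in two factors, so at most two ordinary letters occur. This gives $O(q^2)$ walks.

Let $r\ge4$. Fix the kinds and signs of the factors, and choose each auxiliary factor in $O(q)$ ways. The concatenated word is trivial, so its positions have a noncrossing matching that pairs letters with their inverses. There are at most $2^{34r}$ such matchings, and we fix one.

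Form a multigraph on the $r$ factors with one chord for each matched pair. It has no loops, since the factors are reduced. Its components form a noncrossing partition. If there were several, one would be a proper interval with trivial product, and the walk would repeat a vertex. So the multigraph is connected.

Delete the auxiliary factors, whose letters are already known. Consider a component with $n_4$ long and $n_2$ middle factors. It has at most $2n_4+n_2$ internal chords, each with at most $q$ possible letters. Take a spanning tree, rooted at a middle factor if there is one. Working upward from the leaves, every non-root long factor determines the letter on the chord to its parent.

If $n_2>0$, this leaves at most $q^{n_4+n_2}$ choices. The same bound holds if $n_2=0$ and some chord leads to an auxiliary factor, since there are then at most $2n_4-1$ internal chords. In the remaining case all $r$ factors are long, and there are at most $q^{r+1}$ choices.

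That case needs $r$ to be even, so it remains to exclude it for $r=4$. At most one of the two diagonals can carry chords, and counting degrees then shows that neither does. Consecutive factors share at most two chords, as they are not mutually inverse. Hence they share exactly two, which form their adjoining halves because the matching is noncrossing. This produces a $4$-cycle in the bipartite graph joining $(a,b)$ to $(c,e)$ when $b+e=ac$. But such a cycle forces $(a-a')(c-c')=0$, so two of its vertices would coincide. ∎

Apply Lemma 5 with $g=d^{-1/2}$. By Lemma 6, its hypothesis holds in both coordinates for every $z\ge z_0$, where

$$z_0=2\sqrt d+3(1-\eta)+O(d^{-1/6}).$$

### 3) A finite regular graph

Let $F$ act independently on $[N_1]$ and $[N_2]$, on the right, where $N_2=\lfloor\sqrt{N_1}\rfloor$ and $N_1\to\infty$. Let $G_0$ be the Schreier graph of $S$ on $V=[N_1]\times[N_2]$, with adjacency matrix $A$. Put $z=z_0+d^{-1/2}$.

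The orthogonal complement of the constants is $(\mathbf 1^\perp\otimes\mathbb R^{N_2})\oplus(\mathbf 1\otimes\mathbf 1^\perp)$. On the first summand, condition on the second action and apply (F1) with $M=N_2$. Replacing a vector-valued function by its pointwise norm shows that

$$\Big\|\sum_i\pi_\infty(g_i)\otimes B_i\Big\|\le\Big\|\sum_i\pi_\infty(g_i)\Big\|\le z_0.$$

On the second summand, apply (F1) with $M=1$. Thus $\|A|_{\mathbf 1^\perp}\|\le z$ with probability tending to one. With probability tending to one the two special letters also act transitively on both sets, by (F1) applied to their adjacency operator.

By (F2), we can choose actions with these properties in which no nontrivial word of length at most $100d$ has a fixed point. In particular, $G_0$ is simple and $d$-regular. None of its edges lies within a row $[N_1]\times\{y\}$ or a column $\{y\}\times[N_2]$.

### 4) Filling the loops

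Let $G_i$ be the Schreier graph of the ordinary and special letters on $[N_i]$. Take a largest family of vertex-disjoint cycles in $G_i$, delete one edge from each, and repeat. By (F3), each round removes a fraction $\Omega(1/(q\log N_i))$ of the cycle rank. After $O(q\log^2N_i)$ rounds a spanning tree remains. Attaching discs along the selected cycles gives a complex that collapses to this tree, so these cycles normally generate $\pi_1(G_i)$.

Give each round for $G_1$ its own row, and each round for $G_2$ its own column. Choose the row indices, and likewise the column indices, at mutual distance greater than $100d$ in the Schreier graph of $F$. This is possible for large $N_1$.

Place each selected cycle $(u_i)_{i\in\mathbb Z/p}$ in its row or column. List its vertices as $v_1,v_2,\ldots=u_0,u_1,u_{-1},u_2,u_{-2},\ldots$, and add all edges $v_iv_{i+1}$ and $v_iv_{i+2}$. They form a triangulated disc bounded by the cycle, in which only $v_2$ and $v_{p-1}$ have odd degree. Add also a path from $v_2$ to $v_{p-1}$ with index steps $3$ and $4$, which exists since $p>100$. Each of its edges closes a triangle with two disc edges. Altogether, every vertex gains an even number of edges, at most $12$.

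We claim that the auxiliary edges and these patches form a simply connected graph. Let $Y$ be the cover of the presentation complex of (17) given by the action on $V$. Let $T_i\subseteq G_i$ be spanning trees using only special letters. The subcomplexes $G_1\times T_2$ and $T_1\times G_2$ contain all edges of $Y$. Their intersection $T_1\times T_2$ is contractible and contains all vertices. Hence the placed cycles normally generate $\pi_1(Y)$, which is a point stabilizer in $\mathcal G$.

The corresponding cover $Y'$ for the triangular presentation has the same fundamental group, with paths translated by (18). It maps to the clique complex of the patched graph and covers every auxiliary edge. Each boundary edge of a disc closes a triangle with its path (18). The other patch edges are homotopic to paths of boundary edges. So the induced map on fundamental groups is onto. It kills all the placed cycles, which proves the claim.

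### 5) Restoring regularity

Suppose that $v$ has gained $2e$ edges. For each $i\le e$, delete the edges from $v$ to $vw_{2i-1}$ and $vw_{2i}$, and join these two vertices. Here words act diagonally.

The deleted edges are distinct. The six words $w_{2i-1}^{-1}w_{2i}$ use disjoint sets of letters. Each has four letters, with exponents of both signs, so none is a coordinate of an element of $S$. Thus the added edges are distinct and new, and the resulting graph $G$ is simple and $d$-regular.

A middle edge closes a triangle with two auxiliary edges. A long edge closes a triangle with two middle edges. So does a switched edge, because $w_{2i-1}$ and $w_{2i}$ have the same first half. Adding such edges preserves simple connectivity. Therefore $G$ without its spare edges is simply connected, and $\beta_1(G)\le\ell n\le\eta m$.

### 6) The spectrum after the changes

Let $A'$ be the adjacency matrix of $G$. At most $48$ edges change at any vertex, so $\|A'-A\|\le48$. All changed edges lie inside a union $Z$ of $26$ sets: the chosen rows, the chosen columns, and the translates of these two sets by $w_1,\dots,w_{12}$.

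Let $j$ be the largest even integer not exceeding $z/96$, and put $B=A/z$. Write $P_{Z'}$ for the coordinate projection onto one of the $26$ sets $Z'$. By the separation of the indices and the absence of fixed points, a walk of length $2j$ in $G_0$ leads from $Z'$ to $Z'$ only if its word in the relevant coordinate is trivial. Bounding the norm by row sums gives

$$\|P_{Z'}B^j\|^2=\|P_{Z'}B^{2j}P_{Z'}\|\le(A_\infty^{2j})_{oo}z^{-2j}\le3/j.$$

The last step holds because the series in Lemma 5 is at most $3$ and its even terms are nonincreasing.

Let $f\perp\mathbf 1$ be a unit vector, and put $b=|\langle f,Bf\rangle|\le1$. Since $(1-t^j)^2\le j(1-|t|)$ on $[-1,1]$, the spectral theorem gives $\|f-B^jf\|^2\le j(1-b)$. Hence

$$\|P_Zf\|^2\le2\|P_ZB^jf\|^2+2\|f-B^jf\|^2\le156/j+2j(1-b).$$

Finally,

$$|\langle f,A'f\rangle|\le zb+48\|P_Zf\|^2\le zb+z(1-b)+O(1/j)=z+O(d^{-1/2}).$$

This is the required eigenvalue bound. ∎
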